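# A Constant Number of Sweeps Guarantees Convergence for Multiblock ADMM with Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The multiblock alternating direction method of multipliers (ADMM) can diverge on three linear equations. Its guarantees for nonconvex problems typically require a special smooth block, a modified update, or a penalty that grows with the accuracy. We show that it suffices to repeat the Gauss–Seidel sweep a fixed number of times before each classical multiplier update. With a fixed penalty, the method then reaches an $\epsilon$-KKT point in $O(\epsilon^{-2})$ sweeps. For nonlinear equations with bounds, we need only the constant rank constraint qualification and a nearly feasible start. For polyhedral constraints we need neither. The number of sweeps per update does not depend on the smooth objective. It is of order $\sigma^2$, where $\sigma$ is an error bound constant of the constraints, and this order is sharp. A filter finds suitable parameters after finitely many increases.

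**Keywords** Nonconvex optimization, ADMM, augmented Lagrangian, filter methods, constant rank

**Mathematics Subject Classification (2000)** 90C26, 90C30, 65K05

## 1 Introduction

We study the problem

$$\min_x\ \varphi(x):=f(x)+\sum_{i=1}^p r_i(x_i)\quad\text{s.t.}\quad c(x)=0,\quad x\in\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_p. \tag{1}$$

The smooth maps $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ may couple all blocks. Each $r_i$ is finite and convex, and each $\mathcal X_i$ is closed.

For simple bounds and $r_i=0$, Baraldi, Leyffer, and Wild [4] repeat block sweeps on the augmented Lagrangian until a filter accepts the iterate, and then update the multipliers. Their analysis does not say how many sweeps are needed, whether the penalty stays bounded, or how fast the residuals decrease. We answer these questions for ADMM with repeated sweeps.

1. A fixed number of sweeps and a fixed penalty give square-summable KKT residuals (Theorem 3.1). We need no special block, strict complementarity, or second-order condition, and the set of multipliers may be unbounded.
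2. A filter can select both parameters, and it changes them only finitely often (Theorem 3.2).
3. Our bound on the number of sweeps has the right order. Too many sweeps for a given penalty also cause divergence, and the Mangasarian–Fromovitz constraint qualification (MFCQ) cannot replace our assumptions (Section 6).

### 1.1 Background

With one sweep per update, ADMM can diverge for $p=3$ and $\varphi=0$ [6]. Most nonconvex analyses therefore use a smooth, unconstrained block whose image controls the constraint. This approach covers linear [22], multiaffine [10], and certain nonlinear [8, 11] couplings.

Without such a block, the method is usually modified. Zhang and Luo [23, 24] obtain $O(\epsilon^{-2})$ for polyhedral constraints with a small dual step and an averaged proximal center. Zhu and Li [25] treat nonlinear inequalities by a related one-block method, which has this rate under strict complementarity and linear independence (LICQ). Sun and Sun [21] reverse the dual step for separable nonlinear constraints. They obtain $O(\epsilon^{-4})$ in general and better orders under further conditions. Maia et al. [16] keep the classical update and allow several sweeps. For linear constraints and general convex regularizers, they obtain $O(\epsilon^{-3})$ with a penalty of order $1/\epsilon$.

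Two recent papers reach $O(\epsilon^{-2})$ with a fixed penalty and the classical update. Liu et al. [14] treat nonlinear equations under LICQ, with one block, no bounds, and a Gauss–Newton system in each iteration. Lin et al. [13] treat two nonsmooth, linearly coupled blocks with one sweep. Their subtransversality condition resembles Lemma 3.2 below, but is imposed only at KKT points. By [6], such a one-sweep result cannot extend to three blocks. In the classical method of multipliers, boundedness of the penalty is derived from second-order sufficiency [9].

To our knowledge, Theorem 3.1 is the first result of this kind for arbitrarily many constrained blocks with general nonlinear coupling. Its proof adapts the potential function of [23, 24]. Our algorithm has no proximal center, so we evaluate that potential at the iterate itself, with a proximal weight that exists only in the analysis. The new step is to show that $N$ sweeps make a weight of order $\rho/N$ work.

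### 1.2 Notation

Norms are Euclidean, $J$ is the Jacobian of $c$, and $r=\sum_i r_i$. The feasible set is $\mathcal C$, and $\varphi^*=\inf_{\mathcal C}\varphi$. The limiting normal cone $\mathcal N_{\mathcal X}(x)$ is empty for $x\notin\mathcal X$. We call $\mathcal X$ prox-regular if, for some $L_{\mathcal X}$, we have $\xi^T(x'-x)\le L_{\mathcal X}\|\xi\|\|x'-x\|^2$ whenever $x,x'\in\mathcal X$ and $\xi\in\mathcal N_{\mathcal X}(x)$. We write $L_f$ for the Lipschitz constant of $\nabla f$ on the convex hull of $\mathcal X$. Outer iterates are $x^{(k)}$ and inner iterates are $x^{[j]}$.

### 1.3 Roadmap

Section 2 gives the algorithms. Section 3 derives the convergence theorems from a decrease estimate, proved in Section 4, and two geometric lemmas, proved in Section 5. Section 6 contains the counterexamples.

## 2 Sweeps and Filters for Augmented Lagrangians

The augmented Lagrangian of (1) is

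$$\mathcal L_\rho(x,y)=\varphi(x)-y^Tc(x)+\tfrac\rho2\|c(x)\|^2=\varphi(x)+\frac{\|y-\rho c(x)\|^2-\|y\|^2}{2\rho}. \tag{2}$$

### 2.1 Optimality, Feasibility, and Sweeps

Let $W(x,y):=\partial r(x)+\mathcal N_{\mathcal X}(x)-J(x)^Ty$. This map has a closed graph. We measure infeasibility and first-order error by

$$\eta(x):=\|c(x)\|,\qquad \omega(x,y):=\operatorname{dist}(-\nabla f(x),W(x,y)),\qquad \omega_\rho(x,y):=\omega(x,y-\rho c(x)).$$

A pair is $\epsilon$-KKT if $\eta,\omega\le\epsilon$. For simple bounds and $r=0$, the projected gradient error of [4] is at most $\omega$.

**Definition 2.1 (Admissible Sweep)** Let $0<a\le b$. A sweep from $x\in\mathcal X$ to $x'\in\mathcal X$ is admissible if

$$\mathcal L_\rho(x,y)-\mathcal L_\rho(x',y)\ge a\rho\|x'-x\|^2\quad\text{and}\quad \omega_\rho(x',y)\le b\rho\|x'-x\|.$$

These are the descent conditions of [3], scaled by $\rho$. Section 4.1 verifies them for the usual block updates. If admissible sweeps $1,2,\dots$ decrease $\mathcal L_\rho(\cdot,y)$ by $d_1,d_2,\dots$, then

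$$\omega_\rho(x^{[j]},y)^2\le \frac{b^2\rho}{a}\,d_j,\qquad a\rho\|x^{[j]}-x^{[i]}\|^2\le (j-i)(d_{i+1}+\dots+d_j). \tag{3}$$

The decrease condition in [4] is linear in the first-order error. We use a quadratic one because no more is available near a nondegenerate unconstrained minimizer.

**Definition 2.2 (Filter Acceptance [4, 12])** Fix $\beta,\gamma\in(0,1)$. A pair $(\eta,\omega)$ is acceptable to a list $\mathcal F$ if every $(\eta_l,\omega_l)\in\mathcal F$ satisfies $\eta\le\beta\eta_l$ or $\omega\le\omega_l-\gamma\eta$.

### 2.2 The Algorithms

**Algorithm 1: ADMM with repeated sweeps.** Given $N\ge1$, $\rho>0$, $x^{(0)}\in\mathcal X$, and $y^{(0)}$, repeat for $k=0,1,\dots$:

1. Starting from $x^{[0]}=x^{(k)}$, perform sweeps $j=1,2,\dots$ on $\mathcal L_\rho(\cdot,y^{(k)})$. Stop by one of two rules, fixed in advance.
   - *Rule A:* stop when $j=N$.
   - *Rule B:* stop as soon as $Nd_j\le d_1+\dots+d_j$.
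2. Set $x^{(k+1)}=x^{[j]}$ and $y^{(k+1)}=y^{(k)}-\rho c(x^{(k+1)})$.

For $N=1$, both rules give classical ADMM. Let $\Delta^{(k)}$ be the total decrease in step 1. Step 2 raises $\mathcal L_\rho$ by $\rho\eta(x^{(k+1)})^2$. For admissible sweeps, (3) gives

$$\omega(x^{(k+1)},y^{(k+1)})^2\le (b^2/a)\,\rho\,\Delta^{(k)}. \tag{4}$$

The second algorithm starts as classical ADMM and charges the iterates that the filter rejects to a budget $B$.

**Algorithm 2: Filter-guided parameters.** Given $\rho\ge1$, $B>0$, and $x\in\mathcal X$, set $y=0$ and $N=1$. Repeat the following *stage*:

1. Set $\mathcal F=\emptyset$ and $\Gamma=0$.
2. While $\Gamma\le B$ and $\|y\|\le\rho$, perform one iteration of Algorithm 1 with Rule A. Add the new pair $(\eta,\omega)$ to $\mathcal F$ if it is acceptable and $\eta>0$. Otherwise add $\rho\eta^2$ to $\Gamma$.
3. Replace $(N,B,\rho)$ by $(2N,2B,8\rho)$.
4. *Restoration.* Reduce $\eta$ over $\mathcal X$ until $\eta(x)\le\rho^{-1/2}$, by any method whose limit points are stationary for $\min_{\mathcal X}\eta^2$.
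5. Project $y$ onto the ball of radius $\rho^{1/2}$, and sweep until $\omega_\rho(x,y)\le1/\rho$.

## 3 Global Convergence Proof

**Problem Assumption 3.1** *The set $\mathcal C$ is nonempty, and one of the following holds.*

**(R) Constant rank.** *We have $f,c\in C^2$ and $r=0$, and $\mathcal X$ is a bounded box with interior. For each $\bar x\in\mathcal C$ and each set $\mathcal D$ of bounds active at $\bar x$, the rows of $J(x)$ together with the coordinate vectors $e_i$, $i\in\mathcal D$, have constant rank for $x$ near $\bar x$.*

**(P) Polyhedral.** *The map $c$ is affine, $\mathcal X$ is a polyhedron, $r$ is piecewise affine, $L_f<\infty$, and $\varphi^*>-\infty$.*

**(N) Nondegenerate.** *We have $f,c\in C^2$, and $\mathcal X$ is compact and prox-regular. Near each $\bar x\in\mathcal C$,*
$$\partial r(x)+\mathcal N_{\mathcal X}(x)=\nabla r_0(x)+DG(x)^T\,\Xi(G(x)),$$
*where $r_0,G\in C^2$, the map $\Xi$ is set-valued, and $(c,G)$ has a surjective derivative at $\bar x$.*

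Case (R) is the problem of [4] under the relaxed constant rank qualification [17]. It allows redundant equations and does not imply MFCQ. It follows from LICQ. For $c\in C^\infty$, Sard's theorem on the faces of the box therefore gives the rank condition for almost every right-hand side of the equations. Case (N) extends LICQ to $\ell_1$ and group penalties, where $G$ collects the vanishing groups, and to spheres and Stiefel manifolds, where $G$ collects the defining equations.

We call (R) and (N) the *compact cases*. For compact $\mathcal X$, put $M:=1+\max_{\operatorname{conv}\mathcal X}(\|\nabla f\|+\|\nabla^2f\|)$. Define

$$s(x,y):=\begin{cases}L_f/\rho&\text{in case (P)},\\ \max\{\eta(x),\ \|y\|/\rho,\ (M/\rho)^{1/2}\}&\text{otherwise.}\end{cases}$$

**Sweep Assumption 3.2** *There are $a,b,\bar s>0$ such that every sweep that starts at a point with $s(x,y)\le\bar s$ is admissible.*

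The letter $C$ denotes constants that depend only on $c,r,\mathcal X,a,b,\bar s$. Unless stated otherwise, they do not depend on $f$, $\rho$, $N$, or $k$.

For compact $\mathcal X$ and $s=s(x,y)$ given by the second formula, $\varphi$ varies on $\mathcal X$ by at most $CM\le C\rho s^2$. So (2) shows that every $x'\in\mathcal X$ with $\mathcal L_\rho(x',y)\le\mathcal L_\rho(x,y)+C\rho s^2$ satisfies

$$\|y-\rho c(x')\|\le C\rho s,\qquad \eta(x')\le Cs,\qquad \mathcal L_\rho(x,y)-\mathcal L_\rho(x',y)\le C\rho s^2. \tag{5}$$

The next three lemmas use Problem Assumption 3.1.

**Lemma 3.1 (Lower Model)** *Let $x,x'\in\mathcal X$, $\hat y=y-\rho c(x)$, and $v\in\nabla f(x)+W(x,\hat y)$. Then*

$$\mathcal L_\rho(x',y)\ge\mathcal L_\rho(x,y)+v^T(x'-x)+\tfrac\rho2\|c(x')-c(x)\|^2-\tfrac\mu2\|x'-x\|^2, \tag{6}$$

*where $\mu=L_f$ in case (P) and $\mu=C(M+\|\hat y\|+\|v\|)$ in the compact cases.*

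*Proof* The difference $\mathcal L_\rho(x',y)-\mathcal L_\rho(x,y)$ equals
$$\varphi(x')-\varphi(x)-\hat y^T(c(x')-c(x))+\tfrac\rho2\|c(x')-c(x)\|^2.$$
Apply Taylor's theorem to $f$ and $c$, convexity to $r$, and prox-regularity to the normal vector $\xi$ occurring in $v$. In the compact cases, $\|\xi\|\le C(M+\|\hat y\|+\|v\|)$. In case (P), only $f$ contributes a remainder. □

**Lemma 3.2 (Normal Error Bound)** *There are $\sigma>0$, $\tau\ge0$, and $\bar\eta\in(0,\infty]$, independent of $f$, with the following property. If $\eta(x)\le\bar\eta$ and $w\in W(x,y)$, then some $x'\in\mathcal C$, $y'$, and $w'\in W(x',y')$ satisfy*

$$\|x'-x\|\le\sigma\eta(x),\qquad\|w'-w\|\le\tau(1+\|w\|)\eta(x).$$

*In case (P), $\tau=0$ and $\bar\eta=\infty$. In the compact cases, also $\|y'\|\le\tau(1+\|w\|)$.*

For linear equations without bounds or regularizers, one can take $\sigma$ to be the reciprocal of the smallest nonzero singular value of $J$.

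**Lemma 3.3 (Multiplier Growth)** *In the compact cases, the following holds if $\bar\eta$ is small enough. Let $x^{(1)},\dots,x^{(K)}\in\mathcal X$ satisfy $\eta(x^{(k)})\le\bar\eta$, with consecutive points at most $\bar\eta$ apart. Let $y^{(k)}=y^{(k-1)}-\rho c(x^{(k)})$ and $w^{(k)}\in W(x^{(k)},y^{(k)})$. Then*

$$\max_k\|y^{(k)}\|\le C\Big(1+\|y^{(0)}\|+\max_k\|w^{(k)}\|+\rho\sum_{k=1}^K\eta(x^{(k)})^2\Big).$$

Lemmas 3.2 and 3.3 are proved in Section 5.

### 3.1 Fixed Parameters

Put $Q:=4b^2/a^2$ and $q:=4+\lceil2\ln Q\rceil$, and define

$$(\bar N,T):=\begin{cases}(N,\ 2e^{40Q})&\text{for Rule A},\\ (qN,\ 80qQ)&\text{for Rule B},\end{cases}\qquad N_0:=2\cdot10^5\,aT^3\sigma^2. \tag{7}$$

For fixed $a$ and $b$, the threshold $N_0$ is proportional to $\sigma^2$. Its dependence on $b/a$ is exponential for Rule A and polynomial for Rule B.

**Theorem 3.1 (A Constant Number of Sweeps Suffices)** *Under Assumptions 3.1 and 3.2 there is $\delta>0$, independent of $f$, with the following property. Suppose that*

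$$N\ge N_0\quad\text{and}\quad s_0:=s(x^{(0)},y^{(0)})\le\delta/N.$$

*Then every iteration of Algorithm 1 uses at most $\bar N$ sweeps, and*

$$\sum_{k\ge1}\Big(\rho\,\eta(x^{(k)})^2+\rho^{-1}\omega(x^{(k)},y^{(k)})^2\Big)<\infty. \tag{8}$$

*Hence all but $O(\epsilon^{-2})$ iterates are $\epsilon$-KKT. Every limit point of $(x^{(k)})$ is a KKT point. In the compact cases, the sum (8) is at most $C\rho s_0^2$, and $\|y^{(k)}\|\le C\rho s_0$ for all $k$.*

In case (P), the start is arbitrary and the condition on $s_0$ reads $\rho\ge L_fN/\delta$. In the compact cases it reads $\rho\ge MN^2/\delta^2$, $\eta(x^{(0)})\le\delta/N$, and $\|y^{(0)}\|\le\delta\rho/N$. None of these conditions involves $\epsilon$. The order $\epsilon^{-2}$ is optimal for first-order methods even without constraints [5].

For the proof, set $\kappa:=Ta\rho/\bar N$ and define

$$\Phi(z):=\min_{x\in\mathcal C}\Big\{\varphi(x)+\tfrac\kappa2\|x-z\|^2\Big\},\qquad \psi(z,y):=\min_{x\in\mathcal X}\Big\{\mathcal L_\rho(x,y)+\tfrac\kappa2\|x-z\|^2\Big\},$$

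$$V(x,y):=\mathcal L_\rho(x,y)+6\big(\Phi(x)-\psi(x,y)\big).$$

The minima are attained, by compactness or, in case (P), because $L_f<\kappa$ for small $\delta$. For $x\in\mathcal X$ we have $\psi(x,y)\le\Phi(x)$ and $\psi(x,y)\le\mathcal L_\rho(x,y)$. Therefore $V(x,y)\ge\Phi(x)\ge\varphi^*$. Section 4 proves the following estimate.

**Proposition 3.1 (Sufficient Decrease)** *Under Assumptions 3.1 and 3.2 there is $\delta_1>0$, independent of $f$, such that if $N\ge N_0$ and $s(x^{(k)},y^{(k)})\le\delta_1/N$, then iteration $k$ uses at most $\bar N$ sweeps, all admissible, and*

$$V(x^{(k+1)},y^{(k+1)})\le V(x^{(k)},y^{(k)})-\tfrac14\big(\Delta^{(k)}+\rho\eta(x^{(k+1)})^2\big). \tag{9}$$

*Proof of Theorem 3.1* If Proposition 3.1 applies to all $k<K$, then

$$\sum_{k<K}\big(\Delta^{(k)}+\rho\eta(x^{(k+1)})^2\big)\le4\big(V(x^{(0)},y^{(0)})-\varphi^*\big). \tag{10}$$

In case (P), $s$ is constant, so (10) holds for all $K$.

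In the compact cases, (2) and Lemma 3.2 show that $\mathcal L_\rho$, $\Phi$, and $\psi$ at the starting point all lie within $C\rho s_0^2$ of $\varphi^*$. The right side of (10) is thus at most $C\rho s_0^2$. By (3) and (4), for $1\le k\le K$,

$$\eta(x^{(k)})\le Cs_0,\qquad\|x^{(k)}-x^{(k-1)}\|^2\le CNs_0^2\le C\delta^2,\qquad\omega(x^{(k)},y^{(k)})\le C\rho s_0.$$

Since $1\le M\le\rho s_0$, there are $w^{(k)}\in W(x^{(k)},y^{(k)})$ of norm at most $C\rho s_0$. For small $\delta$, Lemma 3.3 gives $\|y^{(K)}\|\le C\rho s_0$. Hence $s(x^{(K)},y^{(K)})\le C_1s_0$, with $C_1\ge1$ independent of $K$ and $\delta$. If $\delta\le\delta_1/C_1$, then Proposition 3.1 applies to iteration $K$. By induction, (10) holds for all $K$.

Now (4) and (10) give (8) and the stated bounds. In the compact cases, limit points are KKT points because the multipliers are bounded and $W$ has a closed graph. In case (P), let $\bar x$ be a limit point. Lemma 3.2 gives feasible points $x'\to\bar x$ with subgradients $w'\to-\nabla f(\bar x)$ of the closed convex function $r$ restricted to $\mathcal C$. So $-\nabla f(\bar x)$ is a subgradient at $\bar x$. For polyhedral data, this is the KKT condition. □

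The nearly feasible start is needed only to avoid stationary points of the infeasibility.

**Corollary 3.1 (Arbitrary Starting Points)** *In the compact cases, suppose that $-J(x)^Tc(x)\in\mathcal N_{\mathcal X}(x)$ implies $c(x)=0$. Suppose also that all sweeps with $\rho\ge M$ and $\|y\|\le\rho$ are admissible. Use Rule A and $y^{(0)}=0$. There is $C$ such that, for $N\ge C$ and $\rho\ge CMN^2$, Theorem 3.1 applies from $(x^{(1)},y^{(1)})$ for every $x^{(0)}\in\mathcal X$.*

*Proof* We claim that $\rho\eta(x)\le C(M+\omega_\rho(x,0))$ on $\mathcal X$. If $\eta=\eta(x)$ is small, choose $x'\in\mathcal C$ within $\sigma\eta$ of $x$. Then (6), with $\|v\|=\omega_\rho(x,0)$, gives
$$\rho\eta^2\le C(M+\|v\|)\eta+C(M+\rho\eta+\|v\|)\eta^2.$$
This proves the claim when $\eta$ is below a constant $\eta_1>0$. On the compact set where $\eta\ge\eta_1$, the distance from $-J^Tc$ to $\mathcal N_{\mathcal X}$ has a positive lower bound. There $\omega_\rho(x,0)\ge\rho/C-CM$, and the claim follows again.

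In the first iteration, put $H_j=\mathcal L_\rho(x^{[j]},0)-\max_{\mathcal X}\varphi$. The claim and (3) give
$$H_j\le\tfrac\rho2\eta(x^{[j]})^2\le C_2(M+H_{j-1}-H_j).$$
Thus $H_j-C_2M\le\theta(H_{j-1}-C_2M)$ with $\theta=C_2/(1+C_2)$. Since $H_0\le C\rho$ and $y^{(1)}=-\rho c(x^{(1)})$, we obtain $s(x^{(1)},y^{(1)})\le C((M/\rho)^{1/2}+\theta^{N/2})$. This is at most $\delta/N$ for the stated parameters. □

### 3.2 Filter-Guided Parameters

**Theorem 3.2 (Finitely Many Penalty Increases)** *Let $f,c\in C^2$ and let $\mathcal X$ be compact. Suppose that all sweeps with $\rho\ge1$ and $\|y\|\le\rho$ are admissible, with fixed $a,b$. Then Algorithm 2 has one of three outcomes.*

1. *A restoration phase does not end, and its limit points are infeasible stationary points of $\eta^2$ on $\mathcal X$.*
2. *Step 2 of some stage runs forever. Then (8) holds, and all limit points are KKT points.*
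3. *There are infinitely many stages. The outputs of step 5 satisfy $\eta\to0$ and $\omega_\rho\to0$, and their limit points are Fritz John points.*

*Under (R) or (N), outcome 3 is impossible. The number of stages is then bounded independently of the starting point, and step 2 spends $O(\epsilon^{-2})$ sweeps in total on iterates that are not $\epsilon$-KKT.*

*Proof* In this proof, constants may depend on $f$ and on the initial parameters. Fix a stage, and let $U=\max_{\mathcal X}\eta$. Every pair produced in step 2 has $\omega\le\Omega:=b\rho\operatorname{diam}\mathcal X$.

We count filter entries by strips, as is done in [7]. Suppose two entries have $\eta\in(\beta^{i+1}U,\beta^iU]$. The later one cannot pass the first test of Definition 2.2 against the earlier one, so its $\omega$ is smaller by at least $\gamma\beta^{i+1}U$. The strip therefore holds at most $1+\Omega/(\gamma\beta^{i+1}U)$ entries. Summing over the strips and adding the charged iterates gives

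$$\sum_k\rho\eta(x^{(k)})^2\le\frac{\rho U^2}{1-\beta^2}+\frac{\rho U\Omega}{\beta\gamma(1-\beta)}+B+\rho U^2 .$$

The left side is the total increase of $\mathcal L_\rho$ caused by multiplier updates. Since $\mathcal L_\rho$ is bounded for $x\in\mathcal X$ and $\|y\|\le\rho$, the sum of the $\Delta^{(k)}$ is bounded too. By (4), the sum (8) over the stage has a bound that depends only on the stage number. If step 2 runs forever, then $y$ is bounded, and outcome 2 follows.

Step 5 terminates by (3). By (5), its output has $\eta\le C\rho^{-1/2}$. Normalizing the multipliers $y-\rho c(x)$ and taking limits gives the assertion in outcome 3. Outcome 1 is the only remaining possibility.

Finally, assume (R) or (N). Stage $t\ge1$ has $N=2^t$ and $\rho\ge8^t$, and it starts with $s_0\le C\rho^{-1/2}$. For large $t$, Theorem 3.1 applies. It gives $\Gamma\le C$ and $\|y\|\le C\rho^{1/2}$ throughout the stage. Once $C\le B$ and $C\le\rho^{1/2}$, step 2 cannot end. Adding the bounds for the finitely many stages proves the last assertion. □

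## 4 Sufficient Decrease with Repeated Block Coordinate Descent

### 4.1 Admissible Sweeps

Let $S=\mathcal L_\rho(\cdot,y)-r$. Its gradient is $L\rho$-Lipschitz on $\operatorname{conv}\mathcal X$, with $L$ independent of $f$, provided that $\rho\ge L_f$ in case (P), or that $\rho\ge M$ and $\|y\|\le\rho$ for compact $\mathcal X$.

**Proposition 4.1** *Under these conditions, update the blocks cyclically, with $x_i$ replaced by a minimizer over $u\in\mathcal X_i$ of one of the following functions.*

1. *Proximal gradient: $\nabla_iS(x)^T(u-x_i)+r_i(u)+L\rho\|u-x_i\|^2$. The sweep is admissible with $a=L/2$ and $b=(2+\sqrt p)L$.*
2. *Proximal minimization: $\mathcal L_\rho+a\rho\|u-x_i\|^2$, for any $a>0$. The sweep is admissible with $b=2a+\sqrt pL$.*
3. *Exact minimization: $\mathcal L_\rho$. Suppose that Assumption 3.1 holds and that, for some $\nu>0$, $\|c(x')-c(x)\|\ge\nu\|x'-x\|$ whenever $x,x'\in\mathcal X$ differ in one block. Then Assumption 3.2 holds with $a=\nu^2/4$ and $b=a+\sqrt pL$.*

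*Proof* In variants 1 and 2, the decrease follows by comparison with $u=x_i$, together with the descent lemma in variant 1. In variant 3, apply (6) within the block, at its minimizer and with $v=0$. The modulus $\mu$ is at most $C\rho s$, by (5) in the compact cases. For small $\bar s$ it is at most $\rho\nu^2/2$, which gives the decrease.

To bound $\omega_\rho$, use each block's optimality condition and move the argument of $\nabla_iS$ to the final point $x'$. This costs at most $L\rho\|x'-x\|$ per block. The proximal terms add $2L\rho\|x'-x\|$ in variant 1 and $2a\rho\|x'-x\|$ in variant 2. □

For linear constraints, the condition in variant 3 says that each block of $J$ has full column rank. Variant 2 needs no problem constants. It satisfies the hypothesis of Theorem 3.2 if $L$ is allowed to depend on $f$.

### 4.2 The Decrease Left after the Last Sweep

Fix one outer iteration, from $(x,y)$ to $(x^+,y^+)$, with total decrease $\Delta$. Write $F=\mathcal L_\rho(\cdot,y)$. Let $\hat x(z)$ and $x^*(z)$ be any minimizers in the definitions of $\psi(z,y)$ and $\Phi(z)$. We assume $s:=s(x,y)\le\delta_1/N$.

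**Lemma 4.1 (Small Curvature)** *For small $\delta_1$, all sweeps are admissible and $L_f\le\kappa/2$. Let $x^{[j]}$ be an inner iterate with $1\le j\le\bar N$, and let $z\in[x,x^{[j]}]$. Put $\hat x=\hat x(z)$ and $w=\kappa(z-\hat x)-\nabla f(\hat x)$. Then*

$$w\in W(\hat x,y-\rho c(\hat x)),\qquad\eta(\hat x)\le\bar\eta,\qquad\tau(1+\|w\|)\le\kappa\sigma/2.$$

*Moreover, (6) holds with $\mu\le a\rho/(2\bar N)\le\kappa/2$ at the following base points:*

1. *at $x^{[j]}$, with $\|v\|=\omega_\rho(x^{[j]},y)$;*
2. *at $\hat x$, with $v=\kappa(z-\hat x)$;*
3. *at the point $x'$ that Lemma 3.2 assigns to $(\hat x,w)$, with multiplier $y'$ and $v=\nabla f(x')+w'$.*

*Proof* The inclusion is Fermat's rule. In case (P), the rest follows from $\mu=L_f\le\delta_1\rho/N$, $\tau=0$, and $\bar\eta=\infty$.

Consider the compact cases. By induction and (5), every inner iterate has $s(x^{[j]},y)\le Cs\le\bar s$, and the accumulated decrease is at most $C\rho s^2$. By (3), $\omega_\rho(x^{[j]},y)\le C\rho s$ and $\kappa\|z-x\|^2\le C\rho s^2$. Comparing $\hat x$ with $x$ gives
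$$F(\hat x)+\tfrac\kappa2\|\hat x-z\|^2\le F(x)+C\rho s^2.$$
So (5) holds at $\hat x$, and $\kappa\|\hat x-z\|^2\le C\rho s^2$. Since $\kappa\le C\rho$ and $1\le M\le\rho s$, we get $1+\|w\|\le C\rho s$. Lemma 3.2 then bounds $\|y'\|$ and $\|w'\|$ by $C\rho s$. All three moduli are therefore at most $C\rho s\le C\delta_1\rho/N$. A small $\delta_1$ gives every assertion. □

Let $\hat x^+=\hat x(x^+)$ and $E:=F(x^+)-F(\hat x^+)$. This is the decrease that one further proximal step would achieve. Applying (6) at $\hat x^+$ gives

$$E\ge\tfrac\kappa2\|x^+-\hat x^+\|^2+\tfrac\rho2\|c(x^+)-c(\hat x^+)\|^2. \tag{11}$$

**Lemma 4.2 (Little Decrease Remains)** *Under either rule, there are at most $\bar N$ sweeps and $E\le\Delta/40$.*

*Proof* Let $1\le j\le\bar N$, $x'\in\mathcal X$, and $R=F(x^{[j]})-F(x')\ge0$. We claim that, for $0\le t\le2\bar N$,

$$a\rho\|x^{[j]}-x'\|^2\le tR\quad\Longrightarrow\quad R\le Qt\,d_j. \tag{12}$$

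Indeed, (6) and Lemma 4.1 give $R\le\omega_\rho(x^{[j]},y)\,(tR/(a\rho))^{1/2}+R/2$, and (3) completes the argument. Put $t_0:=2a\rho/\kappa=2\bar N/T\le\bar N$.

*Rule A.* By (11), $a\rho\|x^+-\hat x^+\|^2\le t_0E$. The triangle and Cauchy–Schwarz inequalities give
$$a\rho\|x^{[j]}-\hat x^+\|^2\le(N-j+t_0)(d_{j+1}+\dots+d_N+E).$$
So (12), with $x'=\hat x^+$, implies $E\le Q(N-j+t_0)d_j$ for every $j$. Therefore
$$\Delta\ge\frac EQ\sum_{i=0}^{N-1}\frac1{i+t_0}\ge\frac EQ\ln\Big(1+\frac T2\Big)\ge40E.$$

*Rule B.* Write $\Delta_j=d_1+\dots+d_j$, and suppose that the test fails for all $j\le qN$. Then $\Delta_1>0$ and $\Delta_{j-1}\le e^{-1/N}\Delta_j$, so $\Delta_{qN}\ge e^{q-1}\Delta_N$. On the other hand, some $j\le N$ has $d_j\le\Delta_N/N$. By (3), we may apply (12) with $x'=x^{[qN]}$ and $t=qN$. This gives $\Delta_{qN}\le(1+Qq)\Delta_N$, which is impossible because $e^{q-1}\ge20Q^2>1+Qq$.

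The rule thus stops at some $j\le\bar N$. Then (11) and (12) give $E\le Qt_0d_j\le Qt_0\Delta/N=\Delta/40$. □

### 4.3 Decrease of the Potential

The next lemma is a nonlinear version of the dual error bound of [24].

**Lemma 4.3** *For $z\in[x,x^+]$, we have $\|\hat x(z)-x^*(z)\|\le9\sigma\eta(\hat x(z))$.*

*Proof* Use the notation of Lemma 4.1, and write $x^*=x^*(z)$. The vector
$$e:=\nabla f(x')+w'+\kappa(x'-z)=\big(\nabla f(x')-\nabla f(\hat x)\big)+(w'-w)+\kappa(x'-\hat x)$$
satisfies $\|e\|\le2\kappa\sigma\eta(\hat x)$. Both $x'$ and $x^*$ are feasible. Minimality of $x^*$ and (6) at $(x',y')$ give
$$0\ge e^T(x^*-x')+\tfrac\kappa4\|x^*-x'\|^2.$$
Hence $\|x^*-x'\|\le8\sigma\eta(\hat x)$. Finally, $\|x'-\hat x\|\le\sigma\eta(\hat x)$. □

*Proof of Proposition 3.1* Write $c^+=c(x^+)$ and $\hat c=c(\hat x^+)$.

*The sweeps.* By (3), $\kappa\|x^+-x\|^2\le T\Delta$. Let $z\in[x,x^+]$ and $\ell=\|\hat x(z)-\hat x^+\|$. Apply (6) at each of the points $\hat x(z)$ and $\hat x^+$, evaluated at the other, and add. This gives

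$$\rho\|c(\hat x(z))-\hat c\|^2\le\kappa\|z-x^+\|\,\ell-\tfrac\kappa2\ell^2\le\tfrac\kappa2\|z-x^+\|^2\le T\Delta. \tag{13}$$

The functions $\Phi$ and $\psi(\cdot,y)$ differ from finite concave functions by $\frac\kappa2\|\cdot\|^2$. Their restrictions to $z_t=x+t(x^+-x)$ are therefore absolutely continuous. Each is a minimum of quadratics in $z$. At almost every $t$, both are differentiable, and their difference has derivative $\kappa(\hat x(z_t)-x^*(z_t))^T(x^+-x)$.

We integrate this derivative, using Lemma 4.3, (13), and $\kappa\|x^+-x\|\le T(a\rho\Delta/\bar N)^{1/2}$:

$$V(x^+,y)-V(x,y)\le-\Delta+54\sigma T\sqrt{a/\bar N}\,\Big(\sqrt{\rho\Delta}\,\|\hat c\|+\sqrt T\,\Delta\Big).$$

Since $\bar N\ge N_0$, we have $54\sigma T^{3/2}\sqrt{a/\bar N}\le1/8$. Consequently,

$$V(x^+,y)-V(x,y)\le-\tfrac34\Delta+\tfrac\rho2\|\hat c\|^2. \tag{14}$$

*The multiplier update.* For $x'\in\mathcal X$ we have $\mathcal L_\rho(x',y^+)=F(x')+\rho(c^+)^Tc(x')$. So (6) at $\hat x^+$ gives

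$$\mathcal L_\rho(x',y^+)+\tfrac\kappa2\|x'-x^+\|^2\ge\psi(x^+,y)+\tfrac\rho2\|c(x')-\hat c\|^2+\rho(c^+)^Tc(x').$$

Minimize the right side over all values of $c(x')$, and use (11):

$$\psi(x^+,y^+)-\psi(x^+,y)\ge\tfrac\rho2\|\hat c\|^2-\tfrac\rho2\|c^+-\hat c\|^2\ge\tfrac\rho2\|\hat c\|^2-E.$$

The update raises $\mathcal L_\rho$ by $\rho\|c^+\|^2\le2\rho\|\hat c\|^2+4E$. With Lemma 4.2, we obtain

$$V(x^+,y^+)-V(x^+,y)\le-\rho\|\hat c\|^2+10E\le-\rho\|\hat c\|^2+\tfrac14\Delta. \tag{15}$$

By (14) and (15), $V$ decreases by at least $\frac12(\Delta+\rho\|\hat c\|^2)$. Since $\rho\|c^+\|^2\le2\rho\|\hat c\|^2+\Delta/10$, this proves (9). □

## 5 Error Bounds and Multiplier Growth

We now prove Lemmas 3.2 and 3.3. In the compact cases, it suffices to prove Lemma 3.2 near each $\bar x\in\mathcal C$. Finitely many such neighborhoods cover $\{x\in\mathcal X:\eta(x)\le\bar\eta\}$ when $\bar\eta$ is small.

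### 5.1 Polyhedral and Nondegenerate Constraints

*Case (P).* We use the following result [20, Theorem 10.5]. For each matrix $H$ there is a constant $\sigma$, independent of $g$, such that if $\min\{g^Tz:Hz\le e\}$ and $\min\{g^Tz:Hz\le e'\}$ are both finite, then every solution of the first is within $\sigma\|e-e'\|$ of a solution of the second.

If $w\in W(x,y)$, then $x$ minimizes $r(u)-w^Tu$ over $\{u\in\mathcal X:c(u)=c(x)\}$. With an epigraph variable, this is a linear program. Replacing $c(x)$ by $0$ keeps it primal and dual feasible. The new program thus has a solution $x'\in\mathcal C$ within a constant multiple of $\eta(x)$ from $x$. Its optimality condition is $w\in W(x',y')$ for some $y'$.

*Case (N).* Write $w=\nabla r_0(x)+DG(x)^T\xi-J(x)^Ty$ with $\xi\in\Xi(G(x))$. Surjectivity gives $\|\xi\|+\|y\|\le C(1+\|w\|)$, which already proves Lemma 3.3. The submersion theorem gives $x'$ with $c(x')=0$, $G(x')=G(x)$, and $\|x'-x\|\le C\eta(x)$. This point lies in $\mathcal X$ because $\Xi(G(x'))$ is nonempty. Keeping the same $\xi$ and $y$ at $x'$ defines the required $w'$.

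### 5.2 Constant Rank Constraints

We reduce to a system that satisfies MFCQ, following [1, 15], and then use the piecewise smoothness argument of Ralph and Dempe [18].

*Reduction.* Fix $\bar x\in\mathcal C$. After shifts and sign changes, its active bounds read $x_i\ge0$ for $i\in\mathcal A$. Let $\mathcal I\subseteq\mathcal A$ consist of the $i$ for which $d_i=0$ on the whole cone $\{d:J(\bar x)d=0,\ d_{\mathcal A}\ge0\}$. Put $\mathcal B=\mathcal A\setminus\mathcal I$. Some $\bar d$ in this cone has $\bar d_{\mathcal B}>0$.

By Farkas' lemma, $-\sum_{i\in\mathcal I}e_i=J(\bar x)^Tu+\lambda$ for some $u$ and some $\lambda\ge0$ supported on $\mathcal A$. Multiplying by $\bar d$ shows that $\lambda_{\mathcal B}=0$. Thus

$$J(\bar x)^Tu+\sum_{i\in\mathcal I}\nu_ie_i=0,\qquad\nu_i\ge1. \tag{16}$$

The map $\Psi(x)=(c(x),x_{\mathcal I})$ has constant rank near $\bar x$. By the rank theorem, $\Psi=\Theta\circ h$ there, where $h$ is a $C^2$ submersion, $\Theta$ is a $C^2$ immersion, $h(\bar x)=0$, and $\Theta(0)=0$. Let $\mathcal S$ be the range of $D\Theta(0)$. By (16), $(u,\nu)\perp\mathcal S$.

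For $x\in\mathcal X$ near $\bar x$, we have $\operatorname{dist}(\Psi(x),\mathcal S)\le C\|h(x)\|^2$, and so $\|x_{\mathcal I}\|\le\nu^Tx_{\mathcal I}\le-u^Tc(x)+C\|h(x)\|^2$. It follows that $\|h\|\le C\|\Psi\|\le C\eta+C\|h\|^2$. On a smaller neighborhood,

$$\|h(x)\|\le C\eta(x),\qquad\operatorname{dist}(\Psi(x),\mathcal S)\le C\eta(x)^2,\qquad\|x_{\mathcal I}\|\le-u^Tc(x)+C\eta(x)^2. \tag{17}$$

In particular, $\mathcal C$ is given locally by $h=0$ and $x_{\mathcal B}\ge0$. This system satisfies MFCQ with direction $\bar d$. By compactness of the unit sphere, for $x$ near $\bar x$,

$$\|\zeta\|+\|\lambda\|\le C\|Dh(x)^T\zeta+\lambda\|\quad\text{whenever }\lambda\ge0\text{ is supported on }\mathcal B. \tag{18}$$

*Projections.* Let $\mathcal C(t)$ be the set of points in a small closed ball about $\bar x$ with $h(x)=t$ and $x_{\mathcal B}\ge0$. By MFCQ, $\operatorname{dist}(\bar x,\mathcal C(t))\to0$ as $t\to0$. For $(z,t)$ near $(\bar x,0)$, each nearest point $x$ to $z$ in $\mathcal C(t)$ is therefore near $\bar x$ and satisfies

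$$x-z=Dh(x)^T\zeta+\lambda,\qquad\lambda\ge0\text{ supported on }\mathcal B,\qquad\lambda^Tx=0. \tag{19}$$

Conversely, if $x\in\mathcal C(t)$ satisfies (19), then Taylor's theorem gives, for all $x''\in\mathcal C(t)$,
$$\|x''-z\|^2-\|x-z\|^2\ge(1-C\|\zeta\|)\|x''-x\|^2.$$
By (18), $x$ is the unique nearest point whenever $\|x-z\|$ is small. The projection $\Pi(z,t)$ is thus single-valued near $(\bar x,0)$. It is continuous, because (18) allows passage to the limit in (19).

Choose $\lambda$ in (19) with minimal support $\mathcal D$. Then the rows of $Dh(x)$ and the vectors $e_i$, $i\in\mathcal D$, are independent. Since $Dh$ and $D\Psi$ have the same row space, the constant rank assumption makes them independent at $\bar x$ too. By the implicit function theorem, the equation in (19), together with $h(x)=t$ and $x_{\mathcal D}=0$, determines $(x,\zeta,\lambda_{\mathcal D})$ near $(\bar x,0,0)$ as a $C^1$ function of $(z,t)$. So $\Pi$ is a continuous selection of finitely many $C^1$ maps. Every such selection is locally Lipschitz [19, Section 4.1].

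*Proof of Lemma 3.2 in case (R)* Let $x$ be near $\bar x$ and $w\in W(x,y)$. For some $\lambda\ge0$ supported on $\mathcal A$, with $\lambda^Tx=0$,

$$-w=J(x)^Ty+\lambda=Dh(x)^T\zeta+\sum_{i\in\mathcal B}\lambda_ie_i,\qquad\zeta=D\Theta(h(x))^T(y,\lambda_{\mathcal I}). \tag{20}$$

Put $\theta=\theta_0/(1+\|w\|)$ for a small fixed $\theta_0>0$, and let $z=x+\theta w$. By (19), $x=\Pi(z,h(x))$. Define $x'=\Pi(z,0)\in\mathcal C$ and $w'=(z-x')/\theta$. Lipschitz continuity and (17) give $\|x'-x\|\le C\eta(x)$ and $\|w'-w\|\le C(1+\|w\|)\eta(x)$.

By (18) and (19), $-w'=Dh(x')^T\zeta'+\lambda'$, with multipliers of norm at most $C\|w'\|$. Since $D\Theta(0)^T$ is surjective, $\zeta'=D\Theta(0)^T(y',\tilde\lambda)$ for a vector $(y',\tilde\lambda)$ obeying the same kind of bound. Adding $\|\tilde\lambda\|(u,\nu)$ makes its second component nonnegative and leaves $\zeta'$ unchanged. As $h(x')=0$ and $x'_{\mathcal I}=0$, we obtain $w'\in W(x',y')$ with $\|y'\|\le C(1+\|w\|)$. □

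*Proof of Lemma 3.3 in case (R)* Regard $\mathcal I$ as a set of bounds and $x_{\mathcal I}$ as the vector of their slacks. We first show that $(\mathcal I,\mathcal S)$ is locally constant on $\mathcal C$. At feasible points near $\bar x$, we have $h=0$, so $D\Psi$ has range $\mathcal S$ and (16) persists. Hence no bound leaves $\mathcal I$. No bound of $\mathcal B$ enters it, since the corresponding relation (16) would contradict (18).

Thus $\mathcal C$ splits into finitely many disjoint compact pieces, on each of which $\mathcal I$, $\mathcal S$, and $(u,\nu)$ can be taken constant. For small $\bar\eta\le1$, the sequence stays near one piece. The constants below do not grow as $\bar\eta$ decreases. Put

$$Y=\max_{0\le k\le K}\|y^{(k)}\|,\qquad\Sigma=\rho\sum_{k=1}^K\eta(x^{(k)})^2,\qquad R=\max_k\|w^{(k)}\|+\bar\eta Y.$$

Let $\pi$ be the orthogonal projector onto the subspace $\{y:(y,\lambda)\perp\mathcal S\text{ for some }\lambda\}$. By (17), $\|\pi c(x)\|\le C(\|x_{\mathcal I}\|+\eta(x)^2)$.

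Fix $k\ge1$ and drop the superscript. In (20), we have $\|\zeta\|\le C\|w\|$ by (18), and $\|\lambda\|\le\|w\|+C\|y\|$. Since $\|h(x)\|\le C\bar\eta$, it follows that $\|D\Theta(0)^T(y,\lambda_{\mathcal I})\|\le CR$. So $(y,\lambda_{\mathcal I})$ lies within $CR$ of some $(\tilde y,\tilde\lambda)\perp\mathcal S$. In particular,
$$\|y-\pi y\|\le CR,\qquad\|\pi y-\tilde y\|\le CR.$$
By (17), $|\tilde y^Tc(x)+\tilde\lambda^Tx_{\mathcal I}|\le C(Y+R)\eta(x)^2$. Complementarity gives $|\tilde\lambda^Tx_{\mathcal I}|=|(\tilde\lambda-\lambda_{\mathcal I})^Tx_{\mathcal I}|\le CR\|x_{\mathcal I}\|$. Together, these estimates yield

$$|(\pi y)^T\pi c(x)|\le CR\|x_{\mathcal I}\|+C(Y+R)\eta(x)^2. \tag{21}$$

The slacks can be summed, because the last bound in (17) telescopes:

$$\rho\sum_{k=1}^K\|x^{(k)}_{\mathcal I}\|\le u^T(y^{(K)}-y^{(0)})+C\Sigma\le C(Y+\Sigma). \tag{22}$$

The multiplier update implies $\|\pi y^{(k)}\|^2\le\|\pi y^{(k-1)}\|^2+2\rho|(\pi y^{(k)})^T\pi c(x^{(k)})|$. Summing this with (21) and (22), we obtain
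$$Y^2\le\|y^{(0)}\|^2+CR^2+CR(Y+\Sigma)+C(Y+R)\Sigma.$$
Hence $Y\le C(\|y^{(0)}\|+R+\Sigma)$. For small $\bar\eta$, the term $\bar\eta Y$ in $R$ is absorbed into the left side. □

## 6 Limits of Repeated Sweeps

All three examples use Rule A.

### 6.1 Too Few Sweeps

The first example extends the divergence found in [6] to any number of sweeps. Its sweeps are admissible with $a=1/2$ and $b=2$, so $N_0$ is an absolute constant times $\sigma^2$.

**Proposition 6.1 (The Order $\sigma^2$ Is Sharp)** *There is an absolute constant $c_0>0$ with the following property. For $0<t<1$, let $A\in\mathbb R^{3\times3}$ satisfy $A^TA=tI+(1-t)\mathbf 1\mathbf 1^T$. Take $\varphi=0$, $c(x)=Ax$, and three unconstrained scalar blocks, so that $\sigma=t^{-1/2}$. With exact block minimization, Algorithm 1 has unbounded trajectories for every $\rho>0$ and every $1\le N\le c_0\sigma^2$.*

*Proof* Let $G$ be the Gauss–Seidel iteration matrix of $A^TA$, and let $u=A^{-1}y/\rho$. One iteration is
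$$x^+=G^Nx+(I-G^N)u,\qquad u^+=u-x^+.$$
For each eigenvalue $g$ of $G$, this map has the two eigenvalues $g^N\pm(g^N(g^N-1))^{1/2}$.

Expanding a $3\times3$ determinant shows that the nonzero eigenvalues of $G$ solve $g^2-(2-3t+t^3)g+(1-t)^3=0$. One root is $g=1-\sqrt3e^{\mathrm i\pi/6}t+O(t^2)$. For small $Nt$, the iteration therefore has the eigenvalue
$$1-\mathrm i\,3^{1/4}e^{\mathrm i\pi/12}\sqrt{Nt}+O(Nt).$$
Its real part is $1+3^{1/4}\sin(\pi/12)\sqrt{Nt}+O(Nt)$. This exceeds one when $Nt\le c_0$. □

### 6.2 Too Many Sweeps

**Proposition 6.2 (The Penalty Must Grow with $N$)** *Let $\rho\ge2$, $f(x)=\frac12(\frac\rho{\rho-1}x_1^2-x_2^2)$, $c(x)=x_1-x_2$, $r=0$, and $\mathcal X=\mathbb R^2$. Then $L_f\le2$, and $f$ is strongly convex on $\mathcal C$. With exact block minimization, Algorithm 1 has unbounded trajectories whenever $N>2\rho(\rho-1)$.*

*Proof* Solving the two scalar subproblems shows that a sweep replaces $x_2$ by $x_2-y/(\rho(\rho-1))$. Optimality in the second block gives $y^{(k)}=x_2^{(k)}$ for $k\ge1$. Thus $y^{(k+1)}=\big(1-N/(\rho(\rho-1))\big)y^{(k)}$ for $k\ge1$. □

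### 6.3 MFCQ Is Not Enough

Identify $\mathbb R^2$ with $\mathbb C$, let a bar denote conjugation, and consider

$$\min\ |x_2|-\tfrac12|x_1|^2\quad\text{s.t.}\quad x_2-x_1^2=0,\quad|x_1|\le1,\quad|x_2|\le2. \tag{23}$$

MFCQ holds at every feasible point, because the bound on $x_2$ is inactive there. The objective equals $\frac12|x_1|^2$ on $\mathcal C$, and the origin is the only KKT point. As in Anitescu's example [2], quadratic growth holds although no augmented Lagrangian is locally convex. A different failure of fixed-penalty ADMM appears in [13].

**Proposition 6.3** *Fix any $N\ge1$ and $\rho\ge1$. Let a sweep consist of a projected gradient step in $x_1$, with stepsize $\alpha=1/(20\rho)$, followed by exact minimization in $x_2$. Start from $y=1$, $x_2=0$, and any $x_1$ in the unit disk with $\operatorname{Im}x_1^2\ne0$. Then $\eta+\omega$ does not tend to zero.*

These sweeps are admissible for $|y|\le\rho$, because the gradient in $x_1$ is then $13\rho$-Lipschitz in $x_1$.

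*Proof* Write $\hat y=y-\rho c(x)$. If $|y|\le1$, minimization in $x_2$ gives
$$\hat y=\theta(y+\rho x_1^2),\qquad\theta=\min\{1,|y+\rho x_1^2|^{-1}\},\qquad x_2=|x_2|\hat y,\qquad|x_2|\le|x_1|^2.$$
So $|y|\le1$ throughout. Just after a multiplier update, and at the start, $\hat y=(1-\rho|x_2|)y+\rho x_1^2$. Before every step in $x_1$, we therefore have $\hat y=t_1y+t_2x_1^2$ with real numbers $|t_1|\le\max\{1,\rho|x_1|^2\}$ and $0\le t_2\le\rho$.

The gradient in $x_1$ is $-x_1+2\hat y\bar x_1$. Before projection, the step produces $P_1x_1-P_2y\bar x_1$, where
$$P_1=1+\alpha-2\alpha t_2|x_1|^2\in[0.9,1.05],\qquad P_2=2\alpha t_1\in[-0.1,0.1].$$
It multiplies the quantity $\Lambda:=\operatorname{Im}(\bar yx_1^2)$ by $P_1^2-P_2^2|y|^2>0$. Projection multiplies $\Lambda$ by a positive number. A multiplier update multiplies it by $\theta\ge1/(1+\rho|x_1|^2)$. Hence $\Lambda$ never vanishes.

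Suppose that $\eta+\omega\to0$. Then all limit points are KKT points, so $x_1\to0$ along the outer iterates. The same holds along the inner iterates, since each step increases $|x_1|$ by a factor of at most $1.15$. The projection is eventually inactive, $\theta\to1$, and the factor of each sweep has lower limit at least $(1+\alpha)^2-4\alpha^2>1$. Thus $|\Lambda|$ eventually grows geometrically. This contradicts $|\Lambda|\le|x_1|^2\to0$. □

## 7 Conclusion

A bounded number of sweeps per multiplier update makes multiblock ADMM converge, with a fixed penalty and $O(\epsilon^{-2})$ complexity, for constant rank, polyhedral, and nondegenerate nonsmooth constraint systems. For fixed sweep constants $a$ and $b$, the worst-case number of sweeps is $\Theta(\sigma^2)$, and a filter finds sufficient parameters without knowing $\sigma$.

Our regularity conditions are imposed on the whole feasible set, and we prove convergence of the residuals rather than of the iterates. The constants in (7) are far too large to serve as practical choices. We do not know whether Rule A admits a threshold that is polynomial in $b/a$, as Rule B does.
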